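# Self-Consistent Skeletons in the Plane: Graph Structure and Existence

Claude

*Autonomous unpublished manuscript*

## Abstract

A skeleton runs through the middle of a distribution if each of its points is the mean of the data that project to it. This property, called self-consistency, is usually studied for curves that are assumed to be smooth. We study it for arbitrary closed sets, for a positive, locally Lipschitz density with finite second moment. In the plane, we prove that every self-consistent set without isolated points, other than the whole plane, is a locally finite graph. Its edges have locally bounded curvature, it has no leaves, and $N$ edges always meet at angles $2\pi/N$. We also prove that every such planar density has self-consistent graphs, possibly disconnected, with arbitrarily small mean squared error. In $\mathbb R^d$, we prove that every proper self-consistent set has Hausdorff dimension at most $d-1$, and we construct such sets with no bounded component. For $d\ge3$ we do not show that these are graphs.

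## 1 Introduction

A one-dimensional summary of data should have the right shape, and it should lie in the middle of the data. Ge, Safa, Belkin and Wang [9] address the first requirement. They extract a skeleton with branches and loops from a Reeb graph. For the second, they suggest centering its arcs with a principal curve algorithm.

In this paper we ask what a perfectly centered skeleton looks like, and whether one exists. We use the criterion of Hastie and Stuetzle [11]: every point of the skeleton is the mean of the data for which it is the nearest point.

**Motivation.** Skeletons are modeled as graphs because roads, rivers and vessels look like graphs. The centering criterion makes no mention of graphs. It applies to any closed set and contains no penalty on length or curvature. Its solutions might therefore be fractal, have infinitely many loops in a bounded region, or spiral into their junctions. Existence is also unclear. Principal curves are saddle points of the mean squared error [5], so they cannot be found by minimizing it.

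**New work.** Let the density be positive and locally Lipschitz, with finite second moment. Our contributions are as follows.

(1) In the plane, self-consistency forces graph structure. A proper self-consistent set without isolated points is a locally finite graph with $C^{1,1}$ edges, no leaves, and equal angles at every junction (Theorem 3.5). No connectivity, finite length or minimality is assumed. This is the main result.

(2) In $\mathbb R^d$, self-consistent sets obey a monotonicity formula. As a consequence, every proper one has Hausdorff dimension at most $d-1$ (Theorem 3.4).

(3) For every $k$ there is a self-consistent set with no bounded component whose error is positive and at most the $k$-means error (Theorem 3.11). In the plane it is a graph.

Item (3) answers the planar existence question for principal curves once junctions and several components are allowed. Our arguments do not produce a one-dimensional set when $d\ge3$.

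**Related work.** Self-consistency was introduced in [11] and extended to general random vectors by Tarpey and Flury [17]. For curves assumed to be smooth, Duchamp and Stuetzle [6] related curvature to the moments of the normal segments, and Beinert et al. [2] studied the corresponding equation in $\mathbb R^d$. Equation (7) below is the planar relation, obtained here without assuming smoothness.

As Delattre and Fischer [4] recount, existence had been established only for particular distributions. This led Kégl et al. [13] to minimize the error under a length constraint, and the principal graphs of [12] are also regularized. Length-constrained curves exist, but they are not self-consistent when their error is positive [4]. Structure theorems for length-constrained networks, such as those of Buttazzo and Stepanov [3], rely on minimality and on the length bound. Neither is available here.

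The closest analogue of (1) that we know is the theorem of Allard and Almgren [1] on stationary one-dimensional varifolds. We borrow from minimal surface theory the general plan of monotonicity, tangent cones and dimension reduction [16]. The existence proof combines the pull-tight argument of Almgren and Pitts [15] with multiparameter families of the kind used by Gromov and Guth [10]. To our knowledge, the monotone quantity of Lemma 3.1 and the widening argument of Lemma 3.7 are new.

## 2 Self-Consistent Sets

Throughout, $X$ has a positive, locally Lipschitz density $\rho$ on $\mathbb R^d$, where $d\ge2$, and $\mathbb E|X|^2<\infty$. For a nonempty closed set $\Gamma$, write $u(x)=\operatorname{dist}(x,\Gamma)$ and $E(\Gamma)=\int u^2\rho$. Almost every $x$ has a unique nearest point $\pi(x)\in\Gamma$.

The *cell* $C(y)$ of $y\in\Gamma$ consists of the points that have $y$ as a nearest point. Thus $x\in C(y)$ if and only if
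$$2(x-y)\cdot(p-y)\le|p-y|^2\qquad\text{for all }p\in\Gamma. \tag{1}$$
Cells are closed and convex. A point strictly between $y$ and another point of $C(y)$ has $y$ as its only nearest point.

The set $\Gamma$ is *self-consistent* if $\mathbb E[X\mid\pi(X)]=\pi(X)$. Equivalently,
$$\int (x-\pi(x))\cdot V(\pi(x))\,\rho(x)\,dx=0 \tag{2}$$
for every bounded Borel vector field $V$. It suffices to test $V\in C_c^\infty$.

**Convergence.** We write $\Gamma_n\to\Gamma$ if the distance functions converge locally uniformly. Any sequence of sets meeting a fixed bounded set has a convergent subsequence. Convergence implies $\pi_n\to\pi$ almost everywhere. By dominated convergence, both $E$ and the left side of (2), for $V\in C_c$, are continuous in $\Gamma$.

**Sections.** For $y\in\Gamma$ define
$$h_y(x)=|x-y|^2-u(x)^2=\max_{p\in\Gamma}\big[2(x-y)\cdot(p-y)-|p-y|^2\big].$$
This function is convex, satisfies $0\le h_y\le|x-y|^2$, and has gradient $2(\pi-y)$ almost everywhere. Its *section* and the *aspect* of that section are
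$$K_r(y)=\{h_y<r^2\},\qquad A(y,r)=\sup_{x\in K_r(y)}|x-y|/r .$$
Intuitively, the aspect is large when a large empty ball passes close to $y$.

The section is convex and contains $B(y,r)$. For $\lambda\ge1$, convexity gives $K_{\lambda r}-y\subset\lambda^2(K_r-y)$. Hence, if $A(y,r)$ is finite for one $r$, it is finite and continuous for all $r$. The aspect is lower semicontinuous in $(\Gamma,y)$.

## 3 Method

In Sections 3.1 and 3.2, $\Gamma\ne\mathbb R^d$ is self-consistent. All arguments take place near a fixed bounded region. Constants, and the meaning of "small radius", may depend on that region and on $\rho$.

### 3.1 Monotonicity

Let $\Psi(s)=\max(1-s,0)^2$. With $h=h_y$, put
$$\Theta(y,r)=r^{-d}\int\Big[\Psi\Big(\frac h{r^2}\Big)-\Psi\Big(\frac{|x-y|^2}{r^2}\Big)\Big]\rho,$$
$$D(y,r)=r^{-d}\int\Big[\Psi'\Big(\frac h{r^2}\Big)-\Psi'\Big(\frac{|\pi-y|^2}{r^2}\Big)\Big]\frac{h-|\pi-y|^2}{r^2}\,\rho .$$
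Both integrands are nonnegative, because $\Psi$ is nonincreasing and convex. Moreover, $\Theta(y,r)=0$ only if $B(y,r)\subset\Gamma$.

**Lemma 3.1** *If the aspect at $y$ is finite, then*
$$r\,\partial_r\Theta=-D+r^{-d}\int\Big[\Psi\Big(\frac h{r^2}\Big)-\Psi\Big(\frac{|x-y|^2}{r^2}\Big)\Big](x-y)\cdot\nabla\rho .$$

*Proof.* Take $y=0$, and set $\zeta=h-|\pi|^2=2(x-\pi)\cdot\pi$. Then $x\cdot\nabla h=2h-\zeta$. Let $I=\int\Psi(h/r^2)\rho$. The divergence theorem, applied to $x\Psi(h/r^2)\rho$, gives
$$rI'-d\,I=\int\Psi(h/r^2)\,x\cdot\nabla\rho-r^{-2}\int\Psi'(h/r^2)\,\zeta\rho .$$
Equation (2) with $V(p)=\Psi'(|p|^2/r^2)p$ gives $\int\Psi'(|\pi|^2/r^2)\zeta\rho=0$. So the last term above is $-r^dD$. The same computation with $|x|^2$ in place of $h$ has no such term. Subtract the two identities. ∎

**Lemma 3.2** *For every $M$ there are $M',C,r_0>0$ such that the following holds. If $A(y,a)\le M$ and $a\le r\le r_0$, then*
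$$A(y,r)\le M',\qquad \partial_r\Theta\le C\Theta-D/r,\qquad \Theta(y,r)\le3\Theta(y,a).$$

*Proof.* As long as $rA\le1$, we have
$$\Theta\le C_1A^d,\qquad A\le C_1(1+\Theta).$$
The first bound is immediate. For the second, $K_{r/2}$ contains $B(y,r/2)$ and points at distance nearly $Ar/4$ from $y$. Its volume is therefore at least a constant times $Ar^d$, and $\Psi(h/r^2)\ge9/16$ on it.

Let $L$ be a local Lipschitz constant of $\log\rho$. Choose $M'>\max\{M,C_1(1+3C_1M^d)\}$, and then $r_0$ with $M'r_0\le\min(1,1/L)$. While $A\le M'$, Lemma 3.1 gives $\partial_r\Theta\le LM'\Theta-D/r$. Hence $\Theta(y,r)\le3\Theta(y,a)$, which implies $A<M'$. By continuity, these bounds persist up to $r_0$. ∎

At an interior point of $\Gamma$ we have $A=1$ and $\Theta=0$ for small $a$. Lemma 3.2 then gives $B(y,r_0)\subset\Gamma$, with $r_0$ locally uniform. So the interior of $\Gamma$ is open and closed, and hence *$\Gamma$ has empty interior*.

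Call $y$ *round* if $\liminf_{r\to0}A(y,r)<\infty$. By Lemma 3.2, a round point satisfies $A(y,r)\le M$ for all $r\le r_0$, for suitable $M$ and $r_0$. Then $h_y(x)\ge|x-y|^2/M^2$ for $|x-y|\le Mr_0$. Every nearest point $p$ of $x$ satisfies $h_y(x)\le2|x-y||p-y|$. By convexity of $h_y$, it follows that
$$|p-y|\ge\frac{\min(|x-y|,Mr_0)}{2M^2}\qquad\text{for all }x. \tag{3}$$
Lemma 3.2 also shows that $\Theta(y,0+)$ exists and is positive, and that
$$\int_0^{r_0}D(y,r)\,\frac{dr}r<\infty. \tag{4}$$

**Lemma 3.3** *Let $y$ be round and $r_n\to0$. Every limit $Z$ of $(\Gamma-y)/r_n$ is a cone with vertex $0$, different from $\mathbb R^d$. No open half-space with $0$ on its boundary misses $Z$. The set $Z$ satisfies (2) for Lebesgue measure and every bounded Borel $V$ of bounded support.*

*Proof.* By (4), $\int_0^{Tr_n}D(y,r)\,dr/r\to0$ for every $T$. By Fatou's lemma, the quantity $D(0,r)$ for $Z$, computed with Lebesgue measure, vanishes for almost every $r$. Since $\Psi'$ is strictly increasing on $[0,1]$, letting $r\to\infty$ gives $h=|\pi|^2$ almost everywhere. Thus $x\cdot\nabla h=2h$. So $h$ and $u^2$ are homogeneous of degree two, and $Z$ is a cone.

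The rescaled sections are uniformly bounded, so $\Theta$ passes to the limit. Since $\Theta(y,0+)>0$, we have $Z\ne\mathbb R^d$. The bound (3) also passes to the limit, and it excludes an empty half-space. Finally, for $V\in C_c$, (3) confines the rescaled integrand in (2) to a fixed bounded set. Hence (2) passes to the limit and extends to Borel fields. ∎

These lemmas already show that self-consistency lowers the dimension by at least one.

**Theorem 3.4** *Under the assumptions of Section 2, every self-consistent set $\Gamma\ne\mathbb R^d$ has Hausdorff dimension at most $d-1$.*

*Proof.* If $x\in K_r(y)$ and $|x-y|=mr$ with $m>1$, then $B(x,r\sqrt{m^2-1})$ misses $\Gamma$. So $B(y,r)$ contains an empty ball of radius $(1-1/m)r/2$. Thus $\Gamma$ has lower porosity $1/2$ at every point that is not round. Such points form a set of dimension at most $d-1$ [14, Theorem 11.14].

Suppose the round points have dimension greater than some $s>d-1$. They form a Borel set, so it has a compact subset $F$ with $0<\mathcal H^s(F)<\infty$ [14, Chapter 8]. By Egorov's theorem we may assume that $\int_0^rD(y,t)\,dt/t\to0$ uniformly on $F$.

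At $\mathcal H^s$-almost every $y\in F$, the Hausdorff content $\mathcal H^s_\infty$ of $F$ has positive upper density. This content is also upper semicontinuous under convergence of compact sets; see [16, §3 and Appendix A] for both facts. So there are $y$ and $r_n\to0$ such that $(F-y)/r_n\to F'$ with $\mathcal H^s_\infty(F')>0$, and $(\Gamma-y)/r_n\to Z$.

Each point of $F'$ is a limit of points $(y_n-y)/r_n$ with $y_n\in F$. The Fatou argument of Lemma 3.3, centered at $y_n$, shows that this point is a vertex of $Z$. A set that is a cone about two points is invariant under translation along the line joining them. Since $F'$ lies in no hyperplane, $Z=\mathbb R^d$. This contradicts Lemma 3.3. ∎

### 3.2 Graph structure in the plane

A closed set $\Gamma\subset\mathbb R^2$ is an *equiangular graph* if there is a closed discrete set $\Sigma\subset\Gamma$ with the following two properties.

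- $\Gamma\setminus\Sigma$ is an embedded, locally $C^{1,1}$ one-manifold without boundary.
- Near each point of $\Sigma$, the set $\Gamma$ consists of $N\ge3$ arcs that start at that point and are otherwise disjoint. They are $C^{1,1}$ up to that point, and consecutive tangents there make the angle $2\pi/N$.

In particular, an equiangular graph has finite length and finitely many junctions in every disc.

**Theorem 3.5** *Let $\rho$ be a positive, locally Lipschitz density on $\mathbb R^2$ with finite second moment. Every self-consistent set $\Gamma\ne\mathbb R^2$ without isolated points is an equiangular graph.*

Intuitively, a small defect on one side of $\Gamma$ can be balanced only by a worse defect on the other side. Iterating this leads to a place where $\Gamma$ surrounds a point, and there the monotonicity formula applies. We fix such a set $\Gamma$ and proceed in five steps. By Theorem 3.4, it has zero area.

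**Step 1: Cells are two-sided.** Say that $y$ has a *normal $n$ of size $a$* if $|n|=1$ and $y\pm an\in C(y)$. By (1), this means
$$|n\cdot(p-y)|\le|p-y|^2/(2a)\qquad\text{for all }p\in\Gamma. \tag{5}$$

Every cell lies in a line. Indeed, if $C(y)$ had interior, then (2) would make $y$ its centroid. So $y$ would be interior to its cell, and hence isolated in $\Gamma$. It follows that normals $n,n'$ of size $a$ at points $y,y'$ satisfy
$$|n\wedge n'|\le|y-y'|/a . \tag{6}$$
For $y\ne y'$, this follows by applying (5) at both points.

Let $S$ be the set of points that have a normal of some positive size. From now on, $c=0.499$.

**Lemma 3.6** *For $\mathcal H^1$-almost every $y\in S$, write $C(y)=\{y+tn:-b\le t\le a\}$, allowing infinite endpoints. There is a number $\kappa$ with $\kappa t\le1$ on $[-b,a]$ and*
$$\int_{-b}^a t(1-\kappa t)\,\rho(y+tn)\,dt=0 . \tag{7}$$
*On a $C^{1,1}$ arc, $\kappa$ is the curvature toward $n$ almost everywhere. Moreover, for every $y\in\Gamma$,*
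$$x\in C(y)\ \text{ and }\ |x-y|\text{ small}\quad\Longrightarrow\quad y-c(x-y)\in C(y). \tag{8}$$

*Proof.* For a unit vector $e$, let $Y_e$ be the Borel set of those $y$ whose cell lies in $\{x:(x-y)\cdot e\ge0\}$. Test (2) with $e\mathbf 1_{Y_e}$, for a countable dense set of directions $e$. This shows that, for almost every $x$, the point $\pi(x)$ is not an endpoint of its cell. So $\pi(x)\in S$ almost everywhere.

By (5) and (6), the points with a normal of a given size lie locally on a Lipschitz graph, and $n$ can be chosen Lipschitz on them. Almost everywhere, the tangential derivative of $n$ is $-\kappa$ times the unit tangent, for some $\kappa$. The map $(y,t)\mapsto y+tn$ therefore has Jacobian $|1-\kappa t|$.

Adding two instances of (1) gives $(x-x')\cdot(y-y')\ge0$ for $x\in C(y)$ and $x'\in C(y')$. For each rational $t$, apply this at density points of $\{y:y+tn\in C(y)\}$. We obtain $1-\kappa t\ge0$ on the cell, almost everywhere. The area formula and (2) now give (7). The area formula also shows that $\mathcal H^1$-null subsets of $S$ have null preimage under $\pi$.

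Suppose (7) holds at $y$, that $t_0\le a$ is small, and that $b<ct_0$. Since $\kappa\le1/t_0$,
$$0\ge\int_{-ct_0}^{t_0}t\Big(1-\frac t{t_0}\Big)\rho(y+tn)\,dt
=\rho(y)\,t_0^2\Big(\frac16-\frac{c^2}2-\frac{c^3}3+O(t_0)\Big).$$
The right side is positive because $c<1/2$. This contradiction proves (8) for almost every $x$.

For general $x\in C(y)$, approximate a point strictly between $y$ and $x$ by such points. Their nearest points converge to $y$. Then let the intermediate point tend to $x$. ∎

**Step 2: Narrow bitangents lead to wide ones.** A *bitangent* is a point $x$, its center, together with two distinct nearest points $y_1,y_2$, its feet. Its *radius* is $a=u(x)$, its *chord length* is $\ell=|y_1-y_2|$, and its *opening* is $\ell/a$.

**Lemma 3.7** *There is $\varepsilon>0$ with the following property. Given a bitangent of small radius $a$ and opening at most $\varepsilon$, there is another of radius at most $2a/3$ and at least twice the opening. Its center is within $2a$ of $x$, and one of its feet is within $2\ell$ of $y_1$.*

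*Proof.* Rescale and choose coordinates so that the feet are $(\pm\lambda,0)$ and $x=(0,1)$. Then $\lambda\le\varepsilon$, and $\rho$ is nearly constant on the disc of radius $2$. For $p=(s,g)\in\Gamma$, put
$$F_v(p)=s^2+g^2-2vg-\lambda^2 .$$
The nearest points of $(\xi,v)$ minimize $F_v(p)-2\xi s$. Comparing with the feet, each nearest point satisfies
$$F_v(p)\le2|\xi|(|s|-\lambda). \tag{9}$$
By (8), the cells of the feet contain the points $(\pm(1-v)\lambda,v)$ for $-c\le v\le1$. Therefore
$$F_v(p)\ge2(1-v)\lambda(|s|-\lambda)\qquad(p\in\Gamma,\ -c\le v\le1). \tag{10}$$

Suppose $|s|\le\lambda$. Taking $v=1$ and $v=-c$ in (10) gives
$$g(g-2)\ge\lambda^2-s^2,\qquad g(g+2c)\ge-2\lambda^2.$$
So either $-3\lambda^2\le g\le0$, or $g\ge2$, or $g\le-2c+3\lambda^2$. Let $G$ be the set of points of the first kind with $|s|<\lambda$. Then $g<0$ on $G$. By (10) with $v=-c$, the only points of the first kind with $|s|=\lambda$ are the feet.

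We record two consequences of (9) and (10).

(a) No point with $v>1$ projects to $G$, because $F_v>F_1\ge0$ on $G$. A point with $-c\le v\le1$ that projects to $G$ has $|\xi|\le(1-v)\lambda$.

(b) Every point of $T=\{-0.498\le v\le0,\ |\xi|<(1-v)\lambda\}$ has all its nearest points in $G\cup\{y_1,y_2\}$. Indeed, they satisfy $|s|\le\lambda$, and points of the second and third kinds are farther away than the feet.

Next we show that *some point of the rectangle*
$$Q=\{|\xi|\le\lambda/20,\ -0.6\le v\le-0.5\}$$
*has a nearest point outside $G$.* Suppose not. The vertical component of (2), with $V$ the vertical unit vector on $G$ and zero elsewhere, says that $v-g$ has integral zero over $\pi^{-1}(G)$. Here $v-g\le v+3\lambda^2$. Bound the positive part using (a), and retain only $T$ and $Q$ from the negative part. The cells of the feet have zero area. Dividing by $\lambda$ and by the nearly constant density gives
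$$0\le\int_{-0.498}^1 2v(1-v)\,dv-0.0055+o(1),$$
where $o(1)\to0$ as $\varepsilon$ and the original radius tend to zero. The integral from $-1/2$ to $1$ vanishes, so the displayed integral is below $0.003$. This is a contradiction. Fix such a point $(\xi,-t_0)\in Q$.

*Case 1: $G$ has no point with $|s|\le0.7\lambda$.* Move along the chord from one foot to the other. By (b) and connectedness, some point of the chord has nearest points on both sides of the strip $|s|\le0.7\lambda$. This bitangent has radius at most $\lambda$ and chord length at least $1.4\lambda$, so it has the required properties.

*Case 2: there is $p_*=(s_*,g_*)\in G$ with $|s_*|\le0.7\lambda$.* For $0.4\le t\le0.6$,
$$F_{-t}(p_*)-2\xi s_*\le-0.51\lambda^2+0.07\lambda^2=-0.44\lambda^2 .$$
Consider $p\in\Gamma$ with $|s|\ge\lambda$ and $|p|\le10\lambda$. By (10), $g=O(\lambda^2)$. We claim that
$$F_{-t}(p)\ge0.6\lambda(|s|-\lambda)-O(\lambda^4).$$
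For $t\le c$, this follows from (10). For $t>c$, write $F_{-t}=(1+w)F_{-c}-wF_0$, where $0<w=t/c-1<0.21$. Then use
$$F_{-c}\ge2.99\lambda(|s|-\lambda),\qquad F_0\le11\lambda(|s|-\lambda)+O(\lambda^4).$$
The claim gives $F_{-t}(p)-2\xi s\ge-0.1\lambda^2-O(\lambda^4)$. Hence $p_*$ is strictly closer than $p$ to $(\xi,-t)$.

Thus, along the segment from $(\xi,-0.4)$ to $(\xi,-t_0)$, every nearest point lies in $G$ or outside $B(0,10\lambda)$. The first alternative occurs at the top, by (b), and the second at the bottom. By connectedness, some point has a nearest point in $\overline G$ and another of norm at least $10\lambda$. This bitangent has radius at most $0.6+2\lambda$ and chord length at least $8\lambda$. It has the required properties. ∎

**Step 3: Bitangents force bounded aspect.**

**Lemma 3.8** *There are $M$ and $r_0$ such that, for every bitangent with center $x$ and radius $a\le r_0$, some $y\in\Gamma$ with $|y-x|\le7a$ satisfies $A(y,r)\le M$ for all $a\le r\le r_0$.*

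*Proof.* Apply Lemma 3.7 repeatedly until the opening exceeds $\varepsilon$. This takes finitely many steps, does not increase the radius, and moves the center by at most $6a$. By Lemma 3.2, it suffices to bound the aspect at a foot $y_1$ of the final bitangent, at the scale of its radius.

Rescale that radius to $1$, and put $y_1=0$. Let $m$ be a large constant, and take $r_0$ small enough that (8) applies up to rescaled distance $2m$. Suppose $m^2e\in K_1(0)$ for a unit vector $e$. By convexity, $h_0(2me)\le2/m$. A nearest point $z$ of $me$ satisfies
$$2me\cdot z-|z|^2\ge0,\qquad 4me\cdot z-|z|^2\le2/m .$$
Hence $|z|^2\le2/m$.

By (8), $z$ has a normal $n'$ of size $m/4$. Also $y_1$ has a normal $n$ of size $1/3$, pointing to the center of the bitangent. By (6), $|n\wedge n'|\le3|z|$. By (5) at $z$, applied to both feet, $|n'\cdot(y_2-y_1)|\le20/m$. Therefore
$$|n\cdot(y_2-y_1)|=O(m^{-1/2}).$$
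But $n\cdot(y_2-y_1)=\ell^2/2>\varepsilon^2/2$. This is impossible for large $m$, so $A(y_1,1)\le m^2$. ∎

Let $\Sigma$ be the closed set of points of $\Gamma$ that are limits of bitangent centers. By Lemma 3.8 and lower semicontinuity, every point of $\Sigma$ is round.

To treat the other points, we use the following fact of Federer [7, Theorem 4.8(6)]: *if a ray from $y$ leaves $C(y)$ at a point $x\ne y$, then $x$ is a limit of bitangent centers.*

**Lemma 3.9** *Suppose $\delta$ is small, $y_0\in\Gamma$, and $B(y_0,10\delta)$ contains no bitangent center. Then every point of $\Gamma\cap B(y_0,\delta)$ has a normal of size $\delta$. Within distance $\delta/25$ of $y_0$, the set $\Gamma$ coincides with a single $C^{1,1}$ graph of curvature $O(1/\delta)$.*

*Proof.* Since $\Gamma$ has empty interior, nearest points of points outside $\Gamma$ are dense in $\Gamma$. By Federer's fact, the cell of any such point in $B(y_0,2\delta)$ contains a segment of length $3\delta$ starting at that point. By (8), the point has a normal of size $\delta$. Taking limits proves the first claim.

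Take $y_0=0$ with vertical normal. By (5) and (6), $\Gamma\cap B(0,\delta/10)$ is the graph of a Lipschitz function on a subset of the horizontal axis, with Lipschitz normal. It remains to exclude gaps.

For $|\xi|\le\delta/20$, the point $\pi(\xi,0)$ depends continuously on $\xi$ and lies in the closed disc of radius $\delta/10$. It differs from $(\xi,0)$ by a normal vector of length at most $|\xi|$. By (6), its first coordinate differs from $\xi$ by at most $|\xi|/10$. These coordinates therefore cover $[-\delta/25,\delta/25]$. ∎

So $\Gamma\setminus\Sigma$ is a locally $C^{1,1}$ one-manifold without boundary.

**Step 4: The remaining points are junctions.** Let $0\in\Sigma$, and let $Z$ be a tangent cone there. By Lemma 3.3, its complement is a nonempty union of open sectors with angles less than $\pi$.

Take a sector of angle $\Omega$ and one of its boundary rays. Let $\Omega'$ be the angle of the adjacent complementary sector across that ray, with $\Omega'=0$ if there is none. At distance $r$ along the ray, the cell extends $r\tan(\Omega/2)$ on one side and $r\tan(\Omega'/2)$ on the other. Equation (2), tested on a segment of the ray, gives $\Omega'=\Omega$. Continuing around the origin shows that $Z$ is a *star*: a union of $N\ge3$ rays at equal angles.

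We claim that there is $\delta>0$ such that
$$B(y,10\delta|y|)\text{ contains no bitangent center} \tag{11}$$
for every $y\in\Gamma\setminus\{0\}$ sufficiently near $0$. Otherwise there are $y_n\to0$ and bitangent centers at distance $o(|y_n|)$ from $y_n$. Rescale by $|y_n|$ and pass to a star. Lemma 3.8 gives a point $p$ of the star with $|p|=1$ and $A(p,r)\le M$ for all $r>0$. But every $K_r(p)$ contains the cell of $p$, which is a segment of positive length. This is a contradiction.

By (11), $\Sigma$ is discrete. By Lemma 3.9, points $y$ near $0$ have normals of size $\delta|y|$. After rescaling, these normals converge to normals of stars. Hence the angle between $\Gamma$ and the radial direction tends to zero as $y\to0$.

The function $|y|$ is therefore a proper local homeomorphism from a punctured neighborhood of $0$ in $\Gamma$ onto an interval $(0,r_1)$. So this neighborhood consists of finitely many arcs
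$$r\mapsto r(\cos\theta_i(r),\sin\theta_i(r)).$$
By Lemma 3.9, distinct arcs converge to distinct rays in any tangent cone, and every ray arises in this way. Thus the number $N\ge3$ of arcs is the number of rays of every tangent cone. In cyclic order,
$$\theta_{i+1}-\theta_i\to\Omega:=2\pi/N .$$
Put $\tau=\tan(\Omega/2)$.

**Lemma 3.10** *Bitangents centered sufficiently near $0$ have opening bounded below. As the center tends to $0$, the feet lie on consecutive arcs, $|y_2|/|y_1|\to1$, and $a/|y_1|\to\tau$.*

*Proof.* Take bitangents whose centers tend to $0$, rescale by $|y_1|$, and pass to a star. The centers stay bounded by (3), and $a/|y_1|\ge\delta$ by (11). The limit center lies in the cell of the limit of $y_1$, so $a/|y_1|$ has limit at most $\tau$. Either the limit feet are distinct, which gives the stated conclusions, or the opening tends to zero. In particular, the opening tends to zero whenever $a/|y_1|$ has limit below $\tau$.

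Suppose there are sequences with opening tending to zero. By a diagonal argument, choose one for which the limit $q\in[\delta,\tau]$ of $a/|y_1|$ is least. Lemma 3.7 gives new bitangents, each with a foot at distance $o(|y_1|)$ from $y_1$. Along a subsequence, their ratio has limit at most $2q/3<\tau$. Their openings therefore tend to zero, contradicting the choice of $q$. ∎

**Step 5: The arcs have tangents at the junction.** So far the arcs could still spiral slowly. Let $\alpha_i$ be the signed angle from the radial direction to the tangent of arc $i$, and set
$$\beta_i=\theta_{i+1}-\theta_i-\Omega,\qquad \textstyle\sum_i\beta_i=0 .$$
Use the variable $t=\log r$. The vector $z=(\alpha,\beta)$ tends to zero as $t\to-\infty$. Write
$$m(t)=\sup_{t'\le t}|z(t')|,\qquad \omega=m(t+1).$$

Let $y$ be the point of arc $i$ at radius $r$, and let $n$ be its counterclockwise normal. Its cell is bounded, by (3). By Federer's fact and Lemma 3.10, the endpoint $y+an$ of the cell has a second nearest point $y'$ on arc $i+1$. Let $r',\theta',\alpha',n'$ denote the corresponding quantities at $y'$. Then $r'/r\to1$ and
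$$y+an=y'-an'. \tag{12}$$

Taking squared norms gives $r^2-2ar\sin\alpha_i=r'^2+2ar'\sin\alpha'$. Hence $r'/r=1+O(\omega)$ and $\theta'=\theta_{i+1}(r)+O(\omega^2)$. Taking the inner product of (12) with $n'$ gives
$$\frac ar=\frac{\sin(\Omega+\beta_i+\alpha')-\sin\alpha'}{1+\cos(\Omega+\beta_i+\alpha'-\alpha_i)}+O(\omega^2).$$
The term linear in $\alpha'$ cancels. Expanding, and arguing symmetrically for the other endpoint $y-bn$, we obtain
$$\frac ar=\tau+\frac{1+\tau^2}2\beta_i-\tau^2\alpha_i+O(\omega^2),\qquad
\frac br=\tau+\frac{1+\tau^2}2\beta_{i-1}+\tau^2\alpha_i+O(\omega^2).$$

On the cell, $\rho=\rho(0)+O(r)$. Equation (7) therefore gives, for almost every $r$,
$$r\kappa_i=\frac{3r(a^2-b^2)}{2(a^3+b^3)}+O(r)
=\gamma(\beta_i-\beta_{i-1})-3\alpha_i+O(\omega^2+r), \tag{13}$$
where $\gamma=3(1+\tau^2)/(4\tau^2)$. We also have $\dot\theta_i=\tan\alpha_i$ and $\dot\theta_i+\dot\alpha_i=r\kappa_i/\cos\alpha_i$. Thus
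$$\dot\alpha_i=-4\alpha_i+\gamma(\beta_i-\beta_{i-1})+O(\omega^2+e^t),\qquad
\dot\beta_i=\alpha_{i+1}-\alpha_i+O(\omega^2).$$

Take the discrete Fourier transform in $i$. For $1\le j<N$, the eigenvalues $\zeta$ of the linear part solve
$$\zeta^2+4\zeta+4\gamma\sin^2(\pi j/N)=0 .$$
For $j=0$, only $\alpha$ is present, and the eigenvalue is $-4$. All eigenvalues have negative real part. Since $z$ is bounded as $t\to-\infty$, variation of constants from $-\infty$ yields
$$m(t)\le Cm(t+1)^2+Ce^t .$$
For sufficiently negative $t$, this gives $m(t)\le m(t+1)/(2e)+Ce^t$. Iterating upward to a fixed value of $t$ gives $m(t)=O(e^t)$.

By (13), each $\kappa_i$ is now bounded up to the junction. The arcs are therefore $C^{1,1}$ up to $0$, and consecutive tangents meet at angle $2\pi/N$. This proves Theorem 3.5. ∎

### 3.3 Existence

Theorem 3.5 requires no minimality, so it suffices to find a critical point of $E$ among closed sets. Let $V_k$ be the infimum of $E$ over sets of at most $k$ points. This is the $k$-means error, and it tends to zero as $k\to\infty$.

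**Theorem 3.11** *Let $\rho$ be a positive, locally Lipschitz density on $\mathbb R^d$, $d\ge2$, with finite second moment. For every $k\ge1$ there is a self-consistent set $\Gamma$ with no bounded component and*
$$0<E(\Gamma)\le V_k .$$
*Its Hausdorff dimension lies between $1$ and $d-1$. If $d=2$, it is an equiangular graph.*

*Proof.* A *family* consists of continuous maps $\gamma_1,\dots,\gamma_k:(\mathbb R^{d-1})^k\times\mathbb R\to\mathbb R^d$ such that
$$\sup_{i,t,s}|\gamma_i(t,s)-(t_i,s)|<\infty .$$
The sets $\Gamma_t=\bigcup_i\gamma_i(\{t\}\times\mathbb R)$ are closed and depend continuously on $t$. Define
$$W=\sup_{\text{families}}\ \inf_tE(\Gamma_t).$$

For straight lines, the infimum is the $k$-means error of the first $d-1$ coordinates of $X$. This is positive, so $W>0$.

For any family, the map $(t,s_1,\dots,s_k)\mapsto(\gamma_i(t,s_i))_i$ is at bounded distance from the identity of $\mathbb R^{dk}$, after reordering coordinates. By Brouwer's theorem it is onto. So some $\Gamma_t$ contains any prescribed $k$ points, and $W\le V_k$.

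Let $\mathcal C$ be the closure of the collection of all sets $\Gamma_t$, over all families. Each point $y$ of a set $\Gamma_t$ is joined within $\Gamma_t$ to every sphere about $y$ by a continuum in the corresponding closed ball. This property passes to limits. So members of $\mathcal C$ have no bounded component.

Suppose no member of $\mathcal C$ with $E=W$ is self-consistent. Sets with bounded error meet a fixed bounded set, so
$$\mathcal N=\{\Gamma\in\mathcal C:|E(\Gamma)-W|\le\eta\}$$
is compact. For small $\eta$, it contains no self-consistent set.

For $V\in C_c^\infty$ and small $\sigma$, the function $\sigma\mapsto E((\mathrm{id}+\sigma V)\Gamma)$ has derivative
$$-2\int(x-\pi_\sigma)\cdot V\big((\mathrm{id}+\sigma V)^{-1}\pi_\sigma\big)\,\rho ,$$
where $\pi_\sigma$ is the projection onto the deformed set. This expression is jointly continuous in $\Gamma$, in $\sigma$, and in $V$ within a finite-dimensional space.

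By (2), for each $\Gamma\in\mathcal N$ some $V$ makes the derivative at $\sigma=0$ exceed $2$. A finite partition of unity gives a continuous choice $V[\Gamma]$ in a finite-dimensional space. By compactness, there is $\sigma_0>0$ such that
$$E\big((\mathrm{id}+\sigma V[\Gamma])\Gamma\big)\ge E(\Gamma)+\sigma\qquad(\Gamma\in\mathcal N,\ 0\le\sigma\le\sigma_0).$$

Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ within $\eta/2$ of $W$ and is supported within $\eta$ of $W$. Take a family with $\inf_tE(\Gamma_t)>W-\min(\eta,\sigma_0)/2$. Compose its curves at parameter $t$ with
$$\mathrm{id}+\sigma_0\,\chi(E(\Gamma_t))\,V[\Gamma_t].$$
The result is a family whose infimum is at least $W+\min(\eta,\sigma_0)/2$. This contradicts the definition of $W$.

Hence some $\Gamma\in\mathcal C$ with $E(\Gamma)=W$ is self-consistent. It is not $\mathbb R^d$, because $W>0$, and it has no isolated points. Its dimension is at least $1$ because it contains a nontrivial continuum. Theorems 3.4 and 3.5 give the remaining claims. ∎

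## 4 Examples and Consequences

We close with three consequences for planar densities satisfying the assumptions of Section 2.

**Example 1: Every degree occurs.** If $\rho$ is rotationally symmetric, a star of $N\ge3$ equally spaced rays from the origin is self-consistent. Indeed, each nontrivial cell, and the density on it, is symmetric under reflection in the corresponding ray. So Theorem 3.5 cannot be strengthened to restrict the degrees of junctions.

**Example 2: Shapes that cannot be centered.** A graph with a leaf, a corner or a right-angled T-junction is not self-consistent for any such density. Nor is any fractal curve, or any set without isolated points in which junctions accumulate. On the other hand, Theorem 3.11 gives infinitely many self-consistent graphs for every such density, since their errors are positive and tend to zero.

**Combining with skeleton extraction.** Suppose a skeleton, such as the output of [9], is refined by any centering procedure. Let $\Gamma_n$ be the resulting connected finite graphs. Assume that they meet a fixed disc, that their diameters and errors are bounded below by a positive constant, and that
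$$\mathbb E\big|\,\mathbb E[X\mid\pi_n(X)]-\pi_n(X)\big|\to0 .$$
By Section 2, a subsequence converges to a self-consistent set with positive error. The continuum argument in Theorem 3.11 shows that this set has no isolated points. By Theorem 3.5, it is an equiangular graph. No bound on the length, curvature or number of loops of the $\Gamma_n$ is needed.

## References

[1] W. K. Allard and F. J. Almgren. The structure of stationary one dimensional varifolds with positive density. *Invent. Math.*, 34:83–97, 1976.

[2] R. Beinert, A. Bërdëllima, M. Gräf, and G. Steidl. On the dynamical system of principal curves in $\mathbb R^d$. arXiv:2108.00227, 2021.

[3] G. Buttazzo and E. Stepanov. Optimal transportation networks as free Dirichlet regions for the Monge–Kantorovich problem. *Ann. Sc. Norm. Sup. Pisa Cl. Sci.*, 2:631–678, 2003.

[4] S. Delattre and A. Fischer. On principal curves with a length constraint. arXiv:1707.01326, 2017.

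[5] T. Duchamp and W. Stuetzle. Extremal properties of principal curves in the plane. *Ann. Statist.*, 24(4):1511–1520, 1996.

[6] T. Duchamp and W. Stuetzle. Geometric properties of principal curves in the plane. In *Robust Statistics, Data Analysis, and Computer Intensive Methods*. Springer, 1996.

[7] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93:418–491, 1959.

[8] H. Federer. *Geometric Measure Theory*. Springer, 1969. (General reference for the area formula.)

[9] X. Ge, I. Safa, M. Belkin, and Y. Wang. Data skeletonization via Reeb graphs. In *Advances in Neural Information Processing Systems 24*, 2011.

[10] L. Guth. Minimax problems related to cup powers and Steenrod squares. *Geom. Funct. Anal.*, 18:1917–1987, 2009.

[11] T. Hastie and W. Stuetzle. Principal curves. *J. Amer. Statist. Assoc.*, 84(406):502–516, 1989.

[12] B. Kégl and A. Krzyżak. Piecewise linear skeletonization using principal curves. *IEEE Trans. Pattern Anal. Machine Intell.*, 24:59–74, 2002.

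[13] B. Kégl, A. Krzyżak, T. Linder, and K. Zeger. Learning and design of principal curves. *IEEE Trans. Pattern Anal. Machine Intell.*, 22:281–297, 2000.

[14] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[15] J. T. Pitts. *Existence and Regularity of Minimal Surfaces on Riemannian Manifolds*. Princeton University Press, 1981.

[16] L. Simon. *Lectures on Geometric Measure Theory*. Australian National University, 1983.

[17] T. Tarpey and B. Flury. Self-consistency: a fundamental concept in statistics. *Statist. Sci.*, 11(3):229–243, 1996.
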